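# Uncertainty Is Almost Free: Near-Lossless Reductions from Virtual Private Network to Single-Sink Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asymmetric *virtual private network* problem, one fixes paths and edge capacities that can carry every traffic matrix obeying given bounds on what each node sends and receives. Capacity has linear cost (VPN) or concave cost (cVPN). Grandoni, Rothvoß and Sanità reduced these problems to *single-sink rent-or-buy* (SROB) and *single-sink buy-at-bulk* (SSBB), respectively. Their reductions double the approximation factor.

We remove the doubling. For constant $\rho\ge1$ and fixed $\varepsilon>0$, a $\rho$-approximation for SSBB gives a $(\rho+1+\varepsilon)$-approximation for cVPN. This lowers their expected factor from 40.82 to 21.41. A $\rho$-approximation for SROB gives a $(\rho+\varepsilon)$-approximation for VPN. Since SROB is a special case of VPN, the two problems have the same approximation threshold.

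The second reduction rests on a polynomial-time approximation scheme for VPN with linear costs when the total ingoing and outgoing bounds are within a constant factor of each other. This includes the balanced case, and answers a question of the same authors.

*Key words:* approximation algorithms; approximation schemes; virtual private network; buy-at-bulk; rent-or-buy.

## 1. Introduction

A network must often be built before its traffic is known. In the *Hose model* of Fingerhut et al. [7] and Duffield et al. [4], the designer knows only that node $v$ will send at most $b_v^+$ units and receive at most $b_v^-$ units.

An instance of cVPN consists of these bounds, an undirected graph $G=(V,E)$ with weights $w_e$, and a non-decreasing concave function $\phi$ with $\phi(0)=0$. We choose one path for each ordered pair of nodes, and capacities $x_e$ that suffice for every traffic matrix within the bounds. The objective is to minimize $\sum_e w_e\phi(x_e)$. VPN is the case $\phi(x)=x$. We write $\mathcal S=\sum_v b_v^+$ and $\mathcal R=\sum_v b_v^-$, and assume by symmetry that $\mathcal S\le\mathcal R$.

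With one sender, the problem is equivalent to a single-sink problem with known demands. Grandoni, Rothvoß and Sanità [10] showed that the general problem can be approximated within twice the factor of this special case. We show that the price of uncertainty is much smaller: it is additive for concave costs, and arbitrarily small for linear costs.

### 1.1 Our Results

Throughout, $\rho\ge 1$ and $\varepsilon>0$ are constants. Our reductions are deterministic and use the single-sink algorithm as a black box. If its guarantee holds in expectation, so does ours.

**1.1.1 Concave Virtual Private Network.** Theorem 3.1 of [10] turns a $\rho$-approximation for SSBB into a $2\rho$-approximation for cVPN. We obtain $\rho+1+\varepsilon$. With the SSBB algorithm of [10], the expected factor is 21.41. It becomes 21.02 if that algorithm uses the recent Steiner tree algorithm of Li et al. [16].

The loss in [10] comes from bringing all traffic to one hub. This adds up to one more optimum to the single-sink instance, and the black box multiplies the addition by $\rho$. We show that the addition can be paid for by a constant number of shortest paths. We guess these paths and buy them before calling the black box.

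**1.1.2 Linear Virtual Private Network.** For linear costs we replace the factor $2\rho$ of [10, Lemma 4.1] by $\rho+\varepsilon$, where $\rho$ is now the factor for SROB. As SROB is a special case of VPN, this is best possible up to $\varepsilon$.

The result does not by itself lower the randomized factor 2.80, which [10] obtains by adapting one particular SROB algorithm. It shows that *every* constant-factor algorithm for SROB carries over to VPN. For example, it gives a deterministic $(3.28+\varepsilon)$-approximation.

**1.1.3 Balanced Virtual Private Network.** VPN is **NP**-hard even if $\mathcal S=\mathcal R$, and Remark 5.1 of [10] asks whether this case has a polynomial-time approximation scheme (PTAS). We give a deterministic PTAS whenever $\mathcal R/\mathcal S$ is bounded by a constant. The comparison is with the unrestricted optimum, and the output need not be a tree. The exponent of the running time grows extremely fast with $1/\varepsilon$.

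**Table 1.** Approximation factors. A star denotes a guarantee in expectation. Values in parentheses use [16].

| Problem | This paper | Prior work |
|---|---|---|
| cVPN, given factor $\rho$ for SSBB | $\rho+1+\varepsilon$ | $2\rho$ [10] |
| cVPN | $21.41^\star$ ($21.02^\star$) | $40.82^\star$ ($40.04^\star$) [10] |
| VPN, given factor $\rho$ for SROB | $\rho+\varepsilon$ | $2\rho$ [10] |
| VPN with $\mathcal R=O(\mathcal S)$ | $1+\varepsilon$ | $2+\varepsilon$ [10] |
| VPN with $\mathcal R=\mathcal S$ | $1+\varepsilon$ | $2$ [5] |

### 1.2 Related Work

**1.2.1 Virtual Private Network.** Gupta, Kumar and Roughgarden [12] obtained a constant factor for VPN by random sampling. Later improvements include [5] and the factor 2.80 of [10]. In the balanced case an optimal *tree* solution can be computed in polynomial time [14], but it need not be an optimal solution. The symmetric variant always has an optimal tree solution, for linear costs [9] and for concave costs [8].

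**1.2.2 Buy-at-Bulk and Rent-or-Buy.** Constant factors for SSBB begin with Guha, Meyerson and Munagala [11], and the factor 20.41 is from [10]. For SROB, Eisenbrand et al. [6] obtain an expected factor 2.80 when their algorithm uses the Steiner tree algorithm of [2]. A deterministic factor 3.28 is also known [6, 19]. The two randomized factors decrease slightly with the 1.288-approximation for Steiner tree in [16].

The paper [6] also contains a PTAS for SROB when the total demand is at most a constant times the buying price. Our PTAS extends this from one sender to any number of senders.

**1.2.3 Techniques.** We take from [10] the description of capacities by vertex covers and the routing through a random sender and a random receiver. Guessing part of a solution before calling a black box is also the strategy of Traub, Vygen and Zenklusen [18] for Path TSP, although the constructions differ. Our random radii are a form of shifting [13]. The widely separated thresholds and the random representatives in Lemma 4.3 follow a pattern familiar from strong regularity arguments [1].

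### 1.3 Organization

Section 2 fixes notation and states four elementary lemmas. Section 3 treats concave costs. Section 4 treats linear costs, first for bounded $\mathcal R/\mathcal S$ and then in general.

## 2. Preliminaries

> **Single-Sink Buy-at-Bulk (SSBB).** Given a weighted undirected graph, a sink $z$, demands at the nodes and a function $\phi$ as above, route all demands to $z$ so as to minimize $\sum_e w_e\phi(f_e)$, where $f_e$ is the load of $e$.
>
> **Single-Sink Rent-or-Buy (SROB).** This is SSBB with $\phi(x)=\min\{x,M\}$.

In a cVPN instance, each positive bound $b_v^+$ defines a *sender* and each positive bound $b_v^-$ defines a *receiver*. The sets of senders and receivers are $S$ and $R$. Their elements are the *terminals*, and the bound $b_v$ of a terminal is its *weight*. Several terminals may share a node, and we use the same symbol for a terminal and its node.

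We assume that $G$ is connected and contract its edges of weight zero. Distances are denoted by $d$, and $B(p,a)$ is the closed ball of radius $a$ around $p$.

We choose the unit of traffic so that
$$b(S)=1\le b(R).$$
No edge needs capacity above 1. We may therefore truncate and scale $\phi$ so that $\phi(x)=1$ for $x\ge1$. Then $\phi$ is subadditive, $\phi(x)\ge\min\{x,1\}$, and $\phi(cx)\le c\,\phi(x)$ for $c\ge1$. In the analysis we scale $w$ so that $OPT=1$, since instances with optimum zero are trivial. We also assume $\varepsilon\le1/10$.

The first lemma is the weighted form of Kőnig's theorem [17], applied as in [10].

**Lemma 2.1.** *Fix paths $P_{sr}$ for $s\in S$ and $r\in R$. The capacity needed on an edge $e$ is the minimum weight of a set $C_e\subseteq S\cup R$ that contains $s$ or $r$ whenever $e\in P_{sr}$.*

We say that the terminals in $C_e$ *own* $e$. A solution can thus be described by a subgraph $H_v\ni v$ for each terminal, such that $H_s\cup H_r$ contains an $s$–$r$ path for all $s\in S$ and $r\in R$. The subgraph $H_v$ may be disconnected. For linear costs the objective is $\sum_v b_v\,w(H_v)$.

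The next three lemmas are proved in Appendix A.

**Lemma 2.2.** *Suppose each edge has its own non-decreasing concave cost function. Every routing to a single sink can be replaced by a routing along a tree that costs no more.*

For SSBB the replacement can be computed in polynomial time [10, Lemma 2.1].

In Section 4 we view each edge as a segment of length $w_e$. A *point* may lie inside an edge. A *subgraph* is a finite union of points and closed segments, and $w(H)$ is its length.

**Lemma 2.3.** *Let $X$ be a nonempty subgraph and let $a,\delta>0$. Draw $\tau$ from $[a,ae^{1/\delta}]$ with density $\delta/\tau$, and put*
$$U=\{p:d(p,X)\le\tau\},\qquad O=\{p:d(p,X)\ge\tau\},\qquad \partial=U\cap O.$$
*Every subgraph $H$ satisfies $E[\tau\,|H\cap\partial|]\le\delta\,w(H)$. With probability 1, the set $\partial$ consists of finitely many interior points of edges, at each of which the edge passes from $U$ to $O$.*

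We always choose $\tau$ with the last property.

**Lemma 2.4.** *Let finitely many subgraphs $H_v$ with weights $b_v$ and a finite set $Y$ of points be given. There is a continuous map $\Phi:G\to G$ that fixes every node, maps $Y$ into $V$, maps each $H_v$ onto a union of nodes and whole edges, and satisfies $\sum_v b_v w(\Phi(H_v))\le\sum_v b_v w(H_v)$.*

In particular, allowing terminals to own parts of edges does not change the optimum of VPN or SROB.

## 3. Concave Virtual Private Network

Algorithm 1 uses a $\rho$-approximation for SSBB and a constant $k=O(\rho/\varepsilon^6)$ given by Lemma 3.3.

> **Algorithm 1** (cVPN).
>
> (i) For every node $z$ and every set $\Pi$ of at most $k$ pairs of nodes:
>
> - (a) Add an edge of weight zero between the nodes of each pair. Let $\mathcal I_{z,\Pi}$ be the SSBB instance on this graph with sink $z$, cost function $\phi$, and demand $b_v$ for each terminal $v$.
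> - (b) Compute a $\rho$-approximate solution of $\mathcal I_{z,\Pi}$ and make it a tree.
> - (c) Let $H_v$ be the tree path from $v$ to $z$, with each added edge replaced by a fixed shortest path of $G$.
>
> (ii) Return the cheapest solution found.

Write $d(\Pi)$ for the sum of the distances of the pairs in $\Pi$.

**Lemma 3.1.** *Algorithm 1 runs in polynomial time. For every enumerated $z$ and $\Pi$, its output costs at most $d(\Pi)+\rho\cdot OPT(\mathcal I_{z,\Pi})$.*

*Proof.* There are $|V|^{O(k)}$ iterations. Every $H_v$ connects $v$ to $z$, so each iteration gives a feasible solution. Since $\phi\le1$, the edges of the substituted shortest paths cost at most $d(\Pi)$ in total. Every other edge costs at most what it costs in the SSBB solution. □

To find a good $\Pi$, we first construct a routing that is cheap under modified edge prices. We then realize those prices by buying few paths.

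Fix an optimal solution, with paths $P_{sr}$ and covers $C_e$. Put $x_e^S=b(C_e\cap S)$, $x_e^R=b(C_e\cap R)$ and $x_e=x_e^S+x_e^R\le1$. Then
$$\sum_e w_ex_e\le\sum_e w_e\phi(x_e)=1.\tag{1}$$

A node $u$ is *rich* if $B(u,\varepsilon^2)$ contains receivers of total weight at least $1/\varepsilon$. An edge is *dense* if its length is at most $\varepsilon^2$ and both its ends are rich. All other edges are *sparse*.

Given a sender $s^*$ and a receiver $r^*$, call $e$ *special* if it is sparse and $C_e$ contains $s^*$ or $r^*$. Put $\kappa=1+\rho\,\phi(\varepsilon)$. The *price* of load $x$ on $e$, per unit length, is
$$c_e(x)=\begin{cases}\kappa&\text{if $e$ is special,}\\ \rho\,\phi(x)&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** *For some $s^*$ and $r^*$, the weights of all terminals can be routed to $s^*$ along a tree, with loads $f_e$ satisfying*
$$\sum_e w_e\,c_e(f_e)\le C:=1+\rho(1+5\varepsilon).$$

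*Proof.* Choose $s^*$ and $r^*$ with probabilities proportional to their weights. Make each dense edge $e$ a *stop* with probability $w_e/\varepsilon$. For each rich node $u$, choose a receiver $r(u)\in B(u,\varepsilon^2)$ with probability proportional to its weight. All these choices are independent. Route as follows.

- A receiver $r$ follows $P_{s^*r}$ to $s^*$.
- A sender $s$ follows $P_{sr^*}$ until it reaches $r^*$ or is about to enter a stop. This is its *first leg*.
- A sender that reaches $r^*$ continues along $P_{s^*r^*}$.
- The senders stopped at $u$ make a *transfer* along a common shortest path to $r(u)$. They then follow $P_{s^*r(u)}$.

*Transfers.* Let $F_e$ be the weight of the senders $s$ with $e\in P_{sr^*}$. It is at most $x_e^S$ if $r^*\notin C_e$, and at most 1 otherwise. Hence $E[F_e]\le x_e$. A stop $e$ causes at most two transfers, each of length at most $\varepsilon^2$ and load at most $F_e$. By subadditivity and Jensen's inequality, transfers add at most
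$$\sum_{e\text{ dense}}\frac{w_e}{\varepsilon}\cdot2\varepsilon^2\rho\,\phi(x_e)\le2\varepsilon\rho$$
to the expected price. In the rest of the proof, $f_e$ denotes the load without the transfers.

Let $Y_e$ be $x_e^R$ plus the weight transferred to receivers in $C_e$. This variable does not depend on $s^*$. Since $\Pr[r(u)=r]\le\varepsilon b_r$ and $b(S)=1$, we have
$$E[Y_e\mid s^*,r^*]\le(1+\varepsilon)x_e^R.$$
Let $g_e\le x_e^S$ be the weight of the senders in $C_e$ whose first leg uses $e$. It does not depend on $s^*$ either. If $s^*,r^*\notin C_e$, the covering property gives $f_e\le g_e+Y_e$.

*Sparse edges.* A sparse edge is special with some probability $\pi\le x_e$. By concavity,
$$
\begin{aligned}
E[c_e(f_e)]&\le\pi+\rho\big[\pi\,\phi(\varepsilon)+(1-\pi)\,\phi((1+\varepsilon)x_e)\big]\\
&\le x_e+\rho\,\phi((1+2\varepsilon)x_e)\\
&\le x_e+\rho(1+2\varepsilon)\phi(x_e).
\end{aligned}
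$$

*Dense edges.* If a dense edge $e$ exists, then $b(R)\ge1/\varepsilon$, and so $\Pr[r^*\in C_e]\le\varepsilon x_e$. Put $\bar g_e=E[g_e]$ and $a=x_e^S-\bar g_e\in[0,1]$. Using $\phi\le\phi(1)=1$ and concavity,
$$
\begin{aligned}
E[\phi(f_e)]&\le\varepsilon x_e+x_e^S+(1-x_e^S)\,\phi\big(\bar g_e+(1+\varepsilon)x_e^R\big)\\
&\le\varepsilon x_e+\bar g_e+a\,\phi(1)+(1-a)\,\phi\big(\bar g_e+(1+\varepsilon)x_e^R\big)\\
&\le\varepsilon x_e+\bar g_e+\phi\big(x_e^S+(1+\varepsilon)x_e^R\big)\\
&\le\bar g_e+(1+2\varepsilon)\phi(x_e).
\end{aligned}
$$
A sender arriving at a dense edge $e$ stops there with probability $w_e/\varepsilon$, and it stops at most once. Its first leg therefore has expected dense length at most $\varepsilon$. Thus $\sum_{e\text{ dense}}w_e\bar g_e\le\varepsilon$.

Summing and using (1), the expected price is at most $1+\rho(1+2\varepsilon)+\varepsilon\rho+2\varepsilon\rho=C$. Fix an outcome of price at most $C$ and apply Lemma 2.2. □

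**Lemma 3.3.** *There are a node $z$ and a set $\Pi$ of $O(\rho/\varepsilon^6)$ pairs such that*
$$d(\Pi)+\rho\cdot OPT(\mathcal I_{z,\Pi})\le(1+\varepsilon)C.$$

*Proof.* Take the tree routing of Lemma 3.2, rooted at $z=s^*$. Call an edge *heavy* if $f_e\ge\varepsilon$. The heavy edges form a subtree $T$ containing $z$. Each terminal $v$ *enters* $T$ at some node, after travelling a distance $\lambda_v$. Since $c_e(x)\ge\min\{x,1\}$,
$$w(T)\le C/\varepsilon,\qquad \sum_v b_v\lambda_v\le C.$$

We first cover the sparse edges of $T$ by few paths of nearly constant load. Process $T$ from the leaves upwards. Remove the parent edge of a node if its length, plus the height of the node's current component, exceeds $\varepsilon^2/4$. Each removed edge, together with the component below it, has length more than $\varepsilon^2/4$. Hence the number $q$ of removed edges is at most $4C/\varepsilon^3$. The remaining components have diameter at most $\varepsilon^2/2$.

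Call a component *relevant* if it contains a sparse edge. It then contains a node $u$ that is not rich. The receivers that enter this component with $\lambda_v\le\varepsilon^2/2$ lie in $B(u,\varepsilon^2)$, so they weigh less than $1/\varepsilon$. The total weight entering relevant components is therefore at most
$$W:=1+\frac{q+1}{\varepsilon}+\frac{2C}{\varepsilon^2}=O(C/\varepsilon^4).$$

At each leaf of a relevant component, either a child edge was removed or weight at least $\varepsilon$ enters. There are thus at most $q+W/\varepsilon$ such leaves. Splitting the relevant components at branching nodes and at ends of removed edges gives $O(q+W/\varepsilon)$ upward paths. With at most $W/\varepsilon^2$ further splits, the weight entering at the interior nodes of each path is less than $\varepsilon^2$. Add each removed edge as a path of its own. We obtain $O(C/\varepsilon^6)$ edge-disjoint paths that cover all sparse heavy edges.

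Let $Q$ be one of these paths, and let $L\ge\varepsilon$ be the load of its lowest edge. All loads on $Q$ lie in $[L,L+\varepsilon^2]$. There are two cases.

- If $\rho\,\phi(L)\ge\kappa$, put the ends of $Q$ into $\Pi$ and send $L$ units over the added edge. The load left on $Q$ is at most $\varepsilon$. So $Q$ contributes at most $w(Q)+\rho\,\phi(\varepsilon)w(Q)=\kappa\,w(Q)$. This is at most the price of $Q$.
- Otherwise leave $Q$ unchanged. Each of its edges has $\rho\,\phi(f_e)\le(1+\varepsilon)\rho\,\phi(L)<(1+\varepsilon)\kappa$. So it contributes at most $1+\varepsilon$ times its price, whether or not it is special.

A special edge outside these paths is not heavy, so it has $\rho\,\phi(f_e)\le\kappa$. Every other edge contributes exactly its price. □

Lemmas 3.1 and 3.3 give the factor $\rho+1+O(\rho\varepsilon)$. Rescaling $\varepsilon$ proves the following.

**Theorem 3.1.** *Let $\rho\ge1$ and $\varepsilon>0$ be constants. If SSBB has an (expected) $\rho$-approximation, then cVPN has an (expected) $(\rho+1+\varepsilon)$-approximation.*

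**Corollary 3.1.** *cVPN has an expected 21.41-approximation. With the Steiner tree algorithm of [16], it has an expected 21.02-approximation.*

*Proof.* Let $\rho_{\rm ST}$ be the factor for Steiner tree. The proof of Theorem 6.2 in [10], together with Lemma 2.2 there, gives for SSBB an expected factor arbitrarily close to
$$\max\Big\{2\big(1+\tfrac1\beta\big)+\rho_{\rm ST}\,\alpha,\ \tfrac{0.8067}{\alpha}\big(1+\tfrac1\beta\big)+\rho_{\rm ST}\Big\}\cdot\Big(\frac{2\beta}{\beta-1}+\beta\Big).$$
Here $\beta=2.8$, and $\alpha\in(0,1]$ is a sampling parameter. For $\rho_{\rm ST}=1.39$ [2] and $\alpha=0.531$, the value is below 20.408. For $\rho_{\rm ST}=1.288$ [16, Theorem 1.1] and $\alpha=0.522$, it is below 20.019. □

## 4. Linear Virtual Private Network

We now use the objective $\sum_v b_vw(H_v)$. Section 4.1 gives the PTAS. Section 4.2 splits a general instance into SROB instances and one instance to which the PTAS applies.

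### 4.1 The Quasi-Balanced Case

Assume that $b(S\cup R)\le\Lambda$ for a constant $\Lambda$. The path $P_{sr}$ may switch between $H_s$ and $H_r$ arbitrarily often, at places that depend on the pair. We show that a constant number of switching places can serve all pairs.

Let $Y$ be a finite set of points. A solution is *$Y$-regular* if, for every $s$ and $r$, there are $y_1,\dots,y_q\in Y$ with $q\ge1$ such that:

- $H_s$ connects $s$ to $y_1$;
- each pair $y_i,y_{i+1}$ is connected in $H_s$ or is connected in $H_r$;
- $H_r$ connects $y_q$ to $r$.

A *pattern* is a graph on $Y\cup\{*\}$. A subgraph *realizes* a pattern for terminal $v$ if it connects the ends of each pattern edge, with $*$ read as $v$. Patterns $A$ and $A'$ are *compatible* if there are $y_1,\dots,y_q\in Y$ with $\{*,y_1\}\in A$, $\{y_q,*\}\in A'$, and $\{y_i,y_{i+1}\}\in A\cup A'$ for all $i<q$.

> **Algorithm 2** (quasi-balanced VPN). Let $k=k(\Lambda,\varepsilon)$ be the constant of Lemma 4.3.
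>
> (i) Enumerate all $Y\subseteq V$ with $|Y|\le k$, and all nonempty families $\mathcal A,\mathcal A'$ of patterns such that each member of $\mathcal A$ is compatible with each member of $\mathcal A'$.
>
> (ii) For each choice, give every sender a cheapest subgraph realizing a pattern of $\mathcal A$. Give every receiver a cheapest subgraph realizing a pattern of $\mathcal A'$.
>
> (iii) Return the cheapest solution found.

**Lemma 4.1.** *Algorithm 2 runs in polynomial time. Its output costs no more than any $Y$-regular solution with $|Y|\le k$.*

*Proof.* Realizing a pattern is a Steiner forest problem with at most $k+1$ terminals. It is solved exactly by trying all partitions into trees and using [3]. The number of families is constant for each $Y$, and compatibility ensures feasibility.

By Lemma 2.4, we may assume that a given $Y$-regular solution uses whole edges and has $Y\subseteq V$. Assign to each terminal the pattern of all pairs that its subgraph connects. The patterns of the senders and those of the receivers form two families that the algorithm tries. □

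We first bound the number of switches for a constant number of paths. The idea is to merge paths that run side by side, and to pay for the merged path with the cheapest cross-section.

**Lemma 4.2.** *For all $m,D,\Lambda,\gamma>0$ there is a $k'$ with the following property. Let owners $o$ have weights $\beta_o$ of total at most $\Lambda$, and subgraphs $I_o$. Let at most $m$ paths $P_j$ of length at most $D$ be given, each with a nonempty set $\Omega_j$ of owners such that $P_j\subseteq\bigcup_{o\in\Omega_j}I_o$. Then there are subgraphs $I'_o$ with*
$$\sum_o\beta_ow(I'_o)\le\sum_o\beta_ow(I_o)+\gamma$$
*such that the ends of each $P_j$ are joined by a concatenation of at most $k'$ paths, each contained in a single $I'_o$ with $o\in\Omega_j$.*

*Proof.* We may ignore paths of length zero. Put $L=\max\{1,3mD\Lambda/\gamma\}$ and $K=\max\{4L,24mDL\Lambda/\gamma\}$.

*Straightening.* For each $j$ separately, multiply all lengths outside $P_j$ by $L$, and replace $P_j$ by a shortest path between its ends under the new lengths. Under the original lengths, the new path has length at most $D$, of which at most $D/L$ lies outside the old path. Give that part to one owner in $\Omega_j$. Over all $j$ this costs at most $\gamma/3$. Subpaths of shortest paths are shortest, so now
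$$\text{the part of $P_j$ between any $p,p'\in P_j$ has length at most }L\,d(p,p').\tag{2}$$

*Choosing a radius.* Let $U_j$ and $\partial_j$ be the sets of Lemma 2.3 for $X=P_j$, with a common radius $\tau$. Put
$$\gamma'=\frac{\gamma}{12K\Lambda},\qquad \delta=\frac{\gamma'}{2m^2D},\qquad a=\frac{\gamma'}{2m}\,e^{-1/\delta},\qquad n=m+\sum_{h,j}|P_h\cap\partial_j|.$$
The lemma gives $E[\tau n]\le\gamma'/2+\delta m^2D=\gamma'$. Fix $\tau\ge a$ with $\tau n\le\gamma'$, and put $\ell=K\tau$.

Subdivide $G$ so that all edges have length at most $\tau$, and all $U_j$, $P_j$ and $I_o$ are unions of nodes and edges. The *index* of an edge of a path is the least $j$ such that $U_j$ contains it. Split each path into maximal *runs* of edges of equal index. Where runs of indices $j<j'$ meet, their common node lies in $\partial_j$. Hence there are at most $n$ runs.

For a node $u\in U_j$, let $t_j(u)$ be the position along $P_j$ of a point of $P_j$ nearest to $u$. By (2), the values of $t_j$ at the ends of an edge in $U_j$ differ by at most $3L\tau<\ell$. Let $y_{j,g}$ be the point of $P_j$ at position $g\ell$, for integers $0\le g\le w(P_j)/\ell$. Fix a shortest path $Q_{j,g}$ between consecutive points $y_{j,g}$ and $y_{j,g+1}$.

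*Replacing the runs.* Consider a run of $P_h$ with index $j$ and ends $u,u'$. Name the ends so that
$$i:=\lfloor t_j(u)/\ell\rfloor\le i':=\lfloor t_j(u')/\ell\rfloor.$$
If $i=i'$, replace the run by a shortest $u$–$u'$ path. Otherwise replace it by a shortest path from $u$ to $y_{j,i+1}$, the paths $Q_{j,g}$ for $i<g<i'$, and a shortest path from $y_{j,i'}$ to $u'$.

The parts other than the $Q_{j,g}$ have total length at most $2\ell+2\tau\le4\ell$. Give them to one owner in $\Omega_h$. Over all runs this costs at most $4\ell\Lambda n\le\gamma/3$.

Give $Q_{j,g}$ to a set $Z_{j,g}$ of owners of minimum weight that meets $\Omega_h$ for every $h$ whose replacement uses $Q_{j,g}$. Let $I'_o$ consist only of the replacement paths given to $o$. Each $P_h$ has now been replaced by at most $n(D/\ell+2)$ paths of the required kind. This number is bounded because $\tau\ge a$ and $n\le\gamma'/a$.

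*Paying for the $Q_{j,g}$.* Let $E_{j,g}$ be the set of edges of index $j$ whose ends both have $t_j$ in $[g\ell,(g+1)\ell)$. These sets are pairwise disjoint.

Suppose the replacement of a run of $P_h$ uses $Q_{j,g}$. On the run, take the first node with $t_j\ge(g+1)\ell$, and the last earlier node with $t_j<g\ell$. The nodes strictly between them form a path with edges in $E_{j,g}$. It starts within distance $4L\tau$ of $y_{j,g}$ and ends within distance $4L\tau$ of $y_{j,g+1}$.

Let $4L\tau<c<w(Q_{j,g})-4L\tau$. That path contains a point at distance exactly $c$ from $y_{j,g}$, and this point belongs to an owner in $\Omega_h$. So the owners $o$ for which $I_o\cap E_{j,g}$ contains a point at distance $c$ form a candidate for $Z_{j,g}$. For a fixed owner $o$, the values $c$ for which this happens have measure at most $w(I_o\cap E_{j,g})$. Integrating over $c$ gives
$$\beta(Z_{j,g})\,w(Q_{j,g})\le\sum_o\beta_o\,w(I_o\cap E_{j,g})+8L\tau\Lambda.$$
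There are at most $mD/\ell$ paths $Q_{j,g}$, so the last terms sum to at most $\gamma/3$. □

The next lemma handles arbitrarily many terminals. We find a constant number of balls outside of which most sender–receiver pairs hardly interact. Outside the balls, each terminal keeps its own subgraph. Inside, it copies a representative, and Lemma 4.2 is applied to the representatives.

**Lemma 4.3.** *There is a constant $k(\Lambda,\varepsilon)$ such that every instance with $b(S\cup R)\le\Lambda$ has a $Y$-regular solution with $|Y|\le k$ and cost $1+O(\varepsilon)$. The constant in $O(\varepsilon)$ is absolute.*

*Proof.* Fix an optimal solution $(H_v)$ with simple paths $P_{sr}\subseteq H_s\cup H_r$. Put $\sigma=\varepsilon e^{-1/\varepsilon}/(9\Lambda)$. For $\eta\in(0,1]$ define
$$h=\lfloor2/\eta\rfloor+2,\qquad \zeta=\sigma/h^2,\qquad \omega=\varepsilon\,2^{-h^2},\qquad \eta^-=\varepsilon\sigma\zeta\omega^2/4<\eta.$$

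*Step 1: anchors.* Define measures by
$$\mu_v(X)=w(H_v\cap X)+\sigma\cdot\mathbf 1[v\in X],\qquad \mu=\sum_v b_v\mu_v.$$
Then $\mu(G)\le2$. The set
$$M_v=\{p:\mu_v(B(p,\sigma))\ge\sigma\}$$
contains $v$. It is closed, since the measure of a closed ball is upper semicontinuous in its center. Moreover,
$$P_{sr}\subseteq M_s\cup M_r.\tag{3}$$
Indeed, a point of $P_{sr}$ is either within distance $\sigma$ of an end, or is the midpoint of a subpath of length $2\sigma$. In the second case one of $H_s,H_r$ contains at least half of that subpath.

The *anchors* of $v$ are a maximal set $N_v\subseteq M_v$ with pairwise distances greater than $2\sigma$. Their balls of radius $\sigma$ are disjoint, so $\sum_vb_v|N_v|\le2/\sigma$. The *mass* of an anchor $p$ is $\mu(B(p,3\sigma))$.

Let $\eta_0=1$ and $\eta_{i+1}=\eta_i^-$. The intervals $[\eta_{i+1},\eta_i)$ are disjoint. Hence one of the first $\lceil2/(\varepsilon\sigma)\rceil$ of them, say $[\eta^-,\eta)$, has the following property: the terminals that have an anchor with mass in it weigh at most $\varepsilon$. *Discard* these terminals, and fix this $\eta$ with its values $h,\zeta,\omega$. These values come from a finite list that depends only on $\Lambda$ and $\varepsilon$.

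Take a maximal set of anchors of mass at least $\eta$ with pairwise distances greater than $6\sigma$. It has at most $2/\eta$ elements. Add an arbitrary node and call the result $Y_0$, so that $1\le|Y_0|\le h-1$.

Let $Z_v$ be the union of the balls $B(p,3\sigma)$ over the anchors $p$ of $v$ with mass less than $\eta^-$. Then
$$\sum_vb_v\,\mu(Z_v)\le2\eta^-/\sigma.\tag{4}$$
Every point of $M_v$ is within distance $2\sigma$ of an anchor of $v$. Every anchor of mass at least $\eta$ is within distance $6\sigma$ of $Y_0$. So if $v$ is not discarded,
$$p\in M_v\ \text{ and }\ d(p,Y_0)>8\sigma\quad\Longrightarrow\quad B(p,\sigma)\subseteq Z_v.\tag{5}$$

*Step 2: cutting.* Apply Lemma 2.3 with $X=Y_0$, $a=9\sigma$ and $\delta=\varepsilon$. Then $9\sigma\le\tau\le\varepsilon/\Lambda$. By (4) and Markov's inequality, each of the following bounds fails with probability at most $1/3$:
$$\tau\sum_vb_v|H_v\cap\partial|\le3\varepsilon,\qquad \tau\sum_{u,v}b_ub_v|H_u\cap Z_v\cap\partial|\le2\eta^-/\sigma.\tag{6}$$
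Fix $\tau$, and with it $U,O,\partial$, so that both hold.

Put $\nu_u(X)=\mu_u(X)+\tau|H_u\cap X\cap\partial|$. Call a pair $(s,r)$ *quiet* if $\nu_r(Z_s)+\nu_s(Z_r)<\zeta$. By (4) and (6),
$$\sum_{(s,r)\text{ not quiet}}b_sb_r\le\frac{4\eta^-}{\sigma\zeta}=\varepsilon\omega^2.\tag{7}$$

The *link* of a point $p\in U$ is a fixed shortest path to a nearest point $y(p)\in Y_0$. Let $L_v$ be the union of the links of the points in $H_v\cap\partial$, together with the link of $v$ if $v\in U$. Define the inner and outer subgraphs
$$I_v=(H_v\cap U)\cup L_v,\qquad K_v=(H_v\cap O)\cup L_v.$$
By (6) and $\Lambda\tau\le\varepsilon$,
$$w(I_v)+w(K_v)\le w(H_v)+2w(L_v),\qquad \sum_vb_vw(L_v)\le4\varepsilon.\tag{8}$$

Define a pattern $\Gamma_v$ on $Y_0\cup\{*\}$, with $*$ read as $v$. Two elements are adjacent if some walk between them has length less than $\zeta$ outside $K_v$. Adding one such walk for each pattern edge gives a subgraph $K_v^+$ that realizes $\Gamma_v$. It satisfies $w(K_v^+)\le w(K_v)+h^2\zeta=w(K_v)+\sigma$.

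The points of $\partial$ cut each $P_{sr}$ into pieces that are alternately *inner* (contained in $U$) and *outer* (contained in $O$).

**Claim 4.1.** *Let $(s,r)$ be a quiet pair of terminals that are not discarded. Then:*

*(a) $P_{sr}$ has an inner piece.*

*(b) If the first inner piece starts at $p$, then $\{*,y(p)\}\in\Gamma_s$. If the last one ends at $p$, then $\{y(p),*\}\in\Gamma_r$.*

*(c) If an outer piece has ends $p,p'\in\partial$, then $y(p)=y(p')$ or $\{y(p),y(p')\}\in\Gamma_s\cup\Gamma_r$.*

*Proof.* If $p\in M_s\cap O$, then (5) gives $\mu_r(B(p,\sigma))\le\nu_r(Z_s)<\zeta\le\sigma$. So $p\notin M_r$. An outer piece $Q$ is connected, and by (3) it is covered by the disjoint closed sets $M_s\cap O$ and $M_r\cap O$. It therefore lies in exactly one of them. Since $s\in M_s$ and $r\in M_r$, this proves (a).

Suppose $Q\subseteq M_s$. Then $Q\subseteq Z_s$ by (5), so $w(Q\cap H_r)<\zeta$. As $\tau>\zeta$, no point of $Q\cap\partial$ lies in $H_r$. The ends of $Q$ on $\partial$ thus lie in $H_s$, and $K_s$ contains their links. So $Q$, extended by these links, has length less than $\zeta$ outside $K_s$. The case $Q\subseteq M_r$ is symmetric.

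This proves (c). It also proves (b) for a terminal in $O$. For a terminal in $U$, its own link proves (b). □

*Step 3: representatives.* Group the remaining terminals into *classes* according to their pattern $\Gamma_v$ and their role as sender or receiver. There are at most $2^{h^2}$ classes. Discard the classes of weight less than $\omega$, which together weigh at most $\varepsilon$. Call the other terminals *retained*.

In each retained class $A$, independently choose a representative $v_A$ with probability proportional to its weight. The expectation of $\sum_Ab(A)w(I_{v_A})$ is $\sum_{v\text{ retained}}b_vw(I_v)$. By (7), with probability at least $1-\varepsilon$ all sender–receiver pairs of representatives are quiet. So we can fix representatives for which all these pairs are quiet and
$$\sum_Ab(A)\,w(I_{v_A})\le\frac1{1-\varepsilon}\sum_{v\text{ retained}}b_vw(I_v)\le\frac{1+8\varepsilon}{1-\varepsilon}\le2.\tag{9}$$
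In particular, $w(I_{v_A})\le2/\omega$.

Apply Lemma 4.2 with $\gamma=\varepsilon$. The owners are the retained classes, with weights $b(A)$ and subgraphs $I_{v_A}$. For each sender class $A$, each receiver class $A'$, and each two points of $Y_0$ connected in $I_{v_A}\cup I_{v_{A'}}$, include one connecting path with owner set $\{A,A'\}$. There are at most $2^{2h^2}h^2$ paths, each of length at most $4/\omega$.

We obtain subgraphs $I'_A$. Let $Y$ consist of $Y_0$ and the ends of all paths in the resulting concatenations. Then $|Y|$ is bounded in terms of $\Lambda$ and $\varepsilon$. For $v\in A$, put
$$H'_v=K_v^+\cup I'_A.$$

Let $s\in A$ and $r\in A'$ be retained. Follow the path between $v_A$ and $v_{A'}$. An inner piece from $p$ to $p'$, together with its two links, lies in $I_{v_A}\cup I_{v_{A'}}$. So $y(p)$ and $y(p')$ are joined by a sequence of paths with ends in $Y$, each lying in $I'_A$ or in $I'_{A'}$.

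Claim 4.1 supplies pattern edges before the first inner piece, between consecutive inner pieces, and after the last one. These are realized by $K_s^+$ and $K_r^+$, because $\Gamma_s=\Gamma_{v_A}$ and $\Gamma_r=\Gamma_{v_{A'}}$. Hence the pair $(s,r)$ meets the definition of $Y$-regularity, whether or not it is quiet. By (8), (9) and $\Lambda\sigma\le\varepsilon$,
$$\sum_{v\text{ retained}}b_vw(H'_v)\le\frac1{1-\varepsilon}\Big(\sum_{v\text{ retained}}b_vw(H_v)+8\varepsilon\Big)+2\varepsilon.\tag{10}$$

*Step 4: discarded terminals.* The discarded terminals weigh at most $2\varepsilon$. So the retained senders and the retained receivers each weigh at least $4/5$. By (10) and averaging, there are a retained sender $s_0$ and a retained receiver $r_0$ whose old and new subgraphs all have length $O(1)$. For a discarded terminal $v$, put
$$H'_v=H_v\cup H_{s_0}\cup H_{r_0}\cup H'_{s_0}\cup H'_{r_0}.$$
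This subgraph connects $v$ to both $s_0$ and $r_0$, and contains their new subgraphs. A discarded sender can therefore use the connections of $s_0$, and a discarded receiver those of $r_0$. The whole solution is $Y$-regular.

The discarded terminals pay their old cost plus $O(\varepsilon)$ in total. Together with (10), the cost is $1+O(\varepsilon)$. □

Lemmas 4.1 and 4.3 give the approximation scheme.

**Theorem 4.1.** *For all constants $c\ge1$ and $\varepsilon>0$, VPN with linear costs and $\mathcal S\le\mathcal R\le c\,\mathcal S$ has a deterministic polynomial-time $(1+\varepsilon)$-approximation.*

### 4.2 The Unbalanced Case

If $b(R)$ is large, all but a bounded weight of the receivers own very little. We show that the receivers that own little lie in a constant number of small balls. Inside these balls the senders can share one network, which is what SROB computes.

Put $\theta=\varepsilon e^{-1/\varepsilon}$. Algorithm 3 uses a $\rho$-approximation for SROB.

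> **Algorithm 3** (VPN).
>
> (i) If $b(R)\le1/(\varepsilon\theta)$, apply Theorem 4.1 and stop.
>
> (ii) Enumerate all nonempty $N\subseteq V$ with $|N|\le5/\theta$, and all radii $\tau$ of the form $d(r,N)$ or $d(p,p')/2$, where $r\in R$ and $p,p'\in N$. Call a receiver *far* if $d(r,N)>\tau$. If the far receivers weigh at most $1/(\varepsilon\theta)$, do the following.
>
> - (a) Join two nodes of $N$ if their distance is at most $2\tau$. Let $N_1,N_2,\dots$ be the resulting components, and let $R_i$ be the set of receivers within distance $\tau$ of $N_i$.
> - (b) Let $\mathcal I_i$ be the SROB instance on $G$ with $M=1$, a sink in $N_i$, demand $b_r$ for each $r\in R_i$, and an additional demand 1 at each node of $N_i$. Compute a $\rho$-approximate tree solution. Let $F_i$ consist of its sink and its edges of load at least 1.
> - (c) Contract each $N_i$ to a node $z_i$. Let $\mathcal J$ be the VPN instance on this graph with all senders, the far receivers, and a new receiver $z_i$ of weight 1 for each $i$. Compute a $(1+\varepsilon)$-approximate solution $(J_v)$ by Theorem 4.1.
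> - (d) Give each sender $s$ the subgraph $J_s\cup\bigcup_i(J_{z_i}\cup F_i)$. Give each far receiver $r$ the subgraph $J_r$. Give each $r\in R_i$ its tree path to $F_i$.
>
> (iii) Return the cheapest solution found.

**Lemma 4.4.** *Algorithm 3 runs in polynomial time. Each execution of (a)–(d) gives a feasible solution of cost at most*
$$\rho\sum_iOPT(\mathcal I_i)+(1+\varepsilon)\,OPT(\mathcal J).$$

*Proof.* There are polynomially many choices of $N$ and $\tau$. The receivers of $\mathcal J$ have total weight between 1 and $1/(\varepsilon\theta)+5/\theta$, so Theorem 4.1 applies. The sets $R_i$ are disjoint.

Each $F_i$ is a tree containing $N_i$, and every sender owns it. So paths of the contracted graph can be expanded to paths of $G$. This connects each sender to each far receiver. The subgraph of a sender also connects it to every $F_i$, and each receiver in $R_i$ has a path to $F_i$. The solution is therefore feasible.

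Since $b(S)=1$, giving $J_{z_i}$ to all senders costs what it costs in $\mathcal J$. Likewise, $F_i$ and the paths of $R_i$ cost what they cost in $\mathcal I_i$. □

**Lemma 4.5.** *If $b(R)>1/(\varepsilon\theta)$, then some execution of (a)–(d) has*
$$\sum_iOPT(\mathcal I_i)+OPT(\mathcal J)\le1+17\varepsilon.$$

*Proof.* Fix an optimal solution $(H_v)$. Call a receiver *cheap* if $w(H_r)\le\varepsilon\theta$. The other receivers weigh at most $1/(\varepsilon\theta)$, so a cheap receiver exists. Let $N$ be a maximal set of cheap receivers with pairwise distances greater than $\theta$.

Some sender $s$ has $w(H_s)\le1$. The balls $B(p,\theta/2)$ for $p\in N$ are disjoint, and at most one contains $s$. Each of the others contains a part of $P_{sp}$ of length $\theta/2$, of which at least $\theta/2-\varepsilon\theta\ge\theta/4$ lies in $H_s$. Hence $|N|\le1+4/\theta\le5/\theta$.

Add $\bigcup_{p\in N}H_p$ to the subgraph of every sender. The cost is now at most $1+5\varepsilon$, and each $H_s$ connects $s$ to every node of $N$.

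Apply Lemma 2.3 with $X=N$, $a=\theta$ and $\delta=\varepsilon$. We obtain $\tau\in[\theta,\varepsilon]$ with $\tau\sum_vb_v|H_v\cap\partial|\le2\varepsilon$. All cheap receivers lie in $U$, so the far receivers weigh at most $1/(\varepsilon\theta)$. The largest enumerated radius not exceeding $\tau$ defines the same instances as $\tau$. The connected components $U_i$ of $U$ satisfy $N\cap U_i=N_i$ and $R\cap U_i=R_i$.

The *gates* of a terminal $v$ are the points of $H_v\cap\partial$, together with $v$ itself if $v$ is a sender in $U$. Their number $m_v$ satisfies
$$\tau\sum_vb_vm_v\le3\varepsilon.\tag{11}$$
Let $L_v$ consist of a shortest path from each gate of $v$ to $N$. A path starting in $U_i$ has length at most $\tau$, stays in $U_i$, and ends in $N_i$.

*The instance $\mathcal J$.* Give each sender and each far receiver $v$ the subgraph $(H_v\cap O)\cup L_v$. Give the receivers $z_i$ no edges.

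Let $r$ be a far receiver. A maximal piece of $P_{sr}$ in $U$ lies in one $U_i$, and its ends are gates of $s$ or of $r$. After the contraction, both ends are connected to $z_i$ by $L_s\cup L_r$. So $s$ and $r$ remain connected. The same argument, applied to a path in $H_s$ from $s$ to $N_i$, connects $s$ to $z_i$. By Lemma 2.4 and (11),
$$OPT(\mathcal J)\le\sum_vb_vw(H_v\cap O)+3\varepsilon.\tag{12}$$

*The instances $\mathcal I_i$.* Fix a sender $s$, and let $m_{s,i}$ be the number of its gates in $U_i$. Each node of $N_i$ is connected in $H_s\cap U_i$ to one of these gates: follow its path to $s$ until it reaches $\partial$ or $s$. So $N_i$ meets at most $m_{s,i}$ components of $(H_s\cup L_s)\cap U_i$.

By the definition of $N_i$, these components can be joined by fewer than $m_{s,i}$ paths of length at most $2\tau$. Let $F'_i$ be $(H_s\cup L_s)\cap U_i$ together with those paths. It connects all of $N_i$.

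For $r\in R_i$, follow $P_{sr}$ from $r$ until it reaches $\partial$ or $s$. The point reached is a gate of $s$ or of $r$. Hence $F'_i\cup(H_r\cap U_i)\cup L_r$ connects $r$ to $N_i$. In $\mathcal I_i$, any load on $F'_i$ costs at most 1 per unit length. By Lemma 2.4,
$$\sum_iOPT(\mathcal I_i)\le w(H_s\cap U)+3\tau m_s+\sum_{r\in R}b_r\big(w(H_r\cap U)+\tau m_r\big).$$
Average over $s$ with weights $b_s$ and use (11). This gives
$$\sum_iOPT(\mathcal I_i)\le\sum_vb_vw(H_v\cap U)+9\varepsilon.$$
Adding (12) gives at most $(1+5\varepsilon)+12\varepsilon$. □

Lemmas 4.4 and 4.5 give the factor $\rho(1+\varepsilon)(1+17\varepsilon)$. Rescaling $\varepsilon$ proves the following.

**Theorem 4.2.** *Let $\rho\ge1$ and $\varepsilon>0$ be constants. If SROB has an (expected) $\rho$-approximation, then VPN with linear costs has an (expected) $(\rho+\varepsilon)$-approximation.*

**Corollary 4.1.** *The infimum of the factors achievable in polynomial time is the same for VPN and SROB. This holds for deterministic algorithms and for randomized algorithms.*

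*Proof.* One inequality is Theorem 4.2. For the other, view an SROB instance as a VPN instance with one sender of bound $M$ at the sink, and with the sources as receivers. An edge used by receivers of total weight $x$ then needs capacity $\min\{x,M\}$, as observed in [10, Lemma 3.3]. □

**Corollary 4.2.** *For every fixed $\varepsilon>0$, VPN has a deterministic $(3.28+\varepsilon)$-approximation.*

*Proof.* Apply Theorem 4.2 to the deterministic 3.28-approximation for SROB [6, 19]. □

**Remark 4.1.** We do not know whether the additive 1 in Theorem 3.1 can be removed as well. Algorithm 2 relies on linearity, because it lets every terminal choose its subgraph independently.

## Appendix A. Omitted Proofs

*Proof of Lemma 2.2.* This fact is standard; see [15]. Let $f_e$ be the given loads, and keep only the edges with $f_e>0$. The cost function $\psi_e$ of such an edge has a supergradient $\lambda_e\ge0$ at $f_e$. Thus $\psi_e(x)\le\psi_e(f_e)+\lambda_e(x-f_e)$ for all $x\ge0$.

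Route along a shortest-path tree for the lengths $\lambda_e$. The new loads $f'_e$ satisfy $\sum_e\lambda_ef'_e\le\sum_e\lambda_ef_e$. Hence $\sum_e\psi_e(f'_e)\le\sum_e\psi_e(f_e)$. □

*Proof of Lemma 2.3.* Outside $X$, the function $d(\cdot,X)$ consists of finitely many linear pieces of slope $\pm1$. The last assertion holds whenever $\tau$ differs from its values at the nodes and at the ends of these pieces. Let $\partial_t$ be its level set at $t$. The slopes give $\int_0^\infty|H\cap\partial_t|\,dt\le w(H)$. Therefore
$$E[\tau|H\cap\partial|]=\delta\int_a^{ae^{1/\delta}}|H\cap\partial_t|\,dt\le\delta\,w(H).\qquad\square$$

*Proof of Lemma 2.4.* Subdivide the edges at the points of $Y$ and at the boundary points of the subgraphs $H_v$. In each edge $e$, choose a piece whose owners have the least total weight. Let $\Phi$ stretch this piece onto $e$, and collapse the part on either side of it to the corresponding end of $e$.

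This map is continuous, fixes all nodes, and maps $Y$ into $V$. The image of $H_v$ contains $e$ exactly when $v$ owns the chosen piece, and otherwise contains no interior point of $e$. By the choice of the piece, the cost on $e$ does not increase. □
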